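\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A parallel hybrid extragradient method for equilibrium problems and
nonexpansive mappings in Banach spaces, and the necessity of Opial's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hieu, Muu and Anh showed how to approximate, in a Hilbert space, the nearest
common solution of finitely many pseudomonotone equilibrium problems and fixed
point problems for nonexpansive mappings. We extend their theorem to all
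uniformly convex Banach spaces with Opial's condition, including $\ell^p$,
$1<p<\infty$. The mappings are nonexpansive in the norm itself. An iteration
evaluates each of them once and solves finitely many convex programs. Neither
Lipschitz-type continuity nor weak continuity is assumed. The class of spaces is
exact: a uniformly convex space admits a convergent hybrid method based on values
of the mappings if and only if it satisfies Opial's condition. In $L^p[0,1]$,
$p\ne2$, no method based on such values, hybrid or not, deterministic or
randomized, always converges to a common solution, even weakly.

\medskip\noindent\textbf{Keywords} Equilibrium problem $\cdot$ Nonexpansive
mapping $\cdot$ Hybrid method $\cdot$ Opial's condition $\cdot$ Disjunctive cut
$\cdot$ Parallel computation
\end{abstract}

\section{Introduction}
Let $X$ be a real Banach space and let $C\subset X$ be nonempty, closed and
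convex. A function $f:C\times C\to\mathbb R$ vanishing on the diagonal is called
a bifunction, and its equilibrium problem \cite{BO} has the solution set
\[
EP(f)=\{x^*\in C:\ f(x^*,y)\ge0\ \text{ for all } y\in C\}.
\]
Convex programs, variational inequalities and Nash games can be put in this form.
We write $F(S)$ for the fixed point set of a mapping $S:C\to C$, and call $S$
nonexpansive if it is $1$-Lipschitz for the norm of $X$. Given bifunctions
$f_1,\dots,f_N$, nonexpansive mappings $S_1,\dots,S_M$ and $x_0\in C$, we look for
the point $P_Fx_0$ nearest to $x_0$ in
\[
F=\bigcap_{i=1}^N EP(f_i)\cap\bigcap_{j=1}^M F(S_j).
\]

For a Hilbert space, Hieu, Muu and Anh \cite{HMA} joined the extragradient method
\cite{QMN} and the hybrid method \cite{NT} in the scheme
\begin{equation}\label{eq:HMA}
\left\{
\begin{array}{l}
y_n^i=\argmin_{y\in C}\{\rho f_i(x_n,y)+\frac12\|y-x_n\|^2\},\\[2pt]
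z_n^i=\argmin_{y\in C}\{\rho f_i(y_n^i,y)+\frac12\|y-x_n\|^2\},\\[2pt]
u_n^j=\alpha_nx_n+(1-\alpha_n)S_j\bar z_n,\\[2pt]
C_n=\{v\in C:\|\bar u_n-v\|\le\|x_n-v\|\},\\[2pt]
Q_n=\{v\in C:\langle x_0-x_n,v-x_n\rangle\le0\},\qquad
x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{array}\right.
\end{equation}
Here $\bar z_n$ and $\bar u_n$ are those of the $z_n^i$ and $u_n^j$ that lie
farthest from $x_n$. Their Theorem 1 gives $x_n\to P_Fx_0$ for pseudomonotone,
Lipschitz-type, weakly continuous bifunctions and suitable $\rho,\alpha_n$.
In Hilbert spaces such hypotheses on the data are now known to be dispensable to a
large extent. Shrinking projections \cite{TTK} remove the need for demiclosedness
\cite{BCW}, and with a linesearch they handle nonmonotone bifunctions \cite{DK}.
Dinh, Thanh, Tuyen and Chen \cite{DTTC} recently obtained strong convergence for a
nonmonotone equilibrium problem without a Lipschitz-type condition or joint weak
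continuity.

The hypothesis on the space is harder to remove, because outside Hilbert spaces
the set $C_n$ in \eqref{eq:HMA} need not be convex. Two ways around this have been
used. The first changes the class of mappings. One assumes relative or Bregman
nonexpansiveness, which makes $C_n$ a half-space again; see \cite{MT05}, the
parallel method in \cite{AC}, and the recent paper \cite{Uba}. These classes do
not contain all nonexpansive mappings (Section~\ref{sec:ex}). Takahashi and Yao
\cite{TY} keep nonexpansiveness but add a homogeneity assumption. The second way,
due to Xu \cite{Xu} and to Matsushita and Takahashi \cite{MT08}, changes the set.
In a smooth uniformly convex space with duality mapping $J$, the scheme of
\cite{MT08} reads
\begin{equation}\label{eq:MT}
\left\{
\begin{array}{l}
C_n=\overline{\rm co}\,\{v\in C:\|v-Sv\|\le t_n\|x_n-Sx_n\|\},\qquad t_n\to0,\\[2pt]
Q_n=\{v\in C:\langle v-x_n,J(x_0-x_n)\rangle\le0\},\qquad
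x_{n+1}=P_{C_n\cap Q_n}x_0 .
\end{array}\right.
\end{equation}
It has been extended to asymptotically nonexpansive mappings \cite{De} and combined
with equilibrium problems \cite{KW}. But a single step of \eqref{eq:MT} uses the
values of $S$ at all points of $C$.

The purpose of this paper is to determine in which uniformly convex spaces the
theorem of \cite{HMA} survives, when the mappings remain nonexpansive and a step
may use only finitely many of their values. We prove the following.
\begin{itemize}
\item If $X$ satisfies Opial's condition, a parallel hybrid extragradient method
with convex subproblems converges strongly to $P_Fx_0$, under weaker assumptions
on the data than in \cite{HMA} (Theorem~\ref{th:main}). Its cuts are explicit in
$\ell^p$.
\item If $X$ does not satisfy Opial's condition, no hybrid method converges for all
data (Theorem~\ref{th:char}). Here ``hybrid'' means only that
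$\|x_n-x_0\|\le\dist(x_0,F)$.
\item In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, no method at all converges to a point
of $F$ for all data, even when $N=M=1$ and the bifunction is fixed and monotone
(Theorem~\ref{th:Lp}).
\end{itemize}

The method rests on the observation that, under Opial's condition, a bounded part
of the nonconvex set $C_n$ is covered by finitely many half-spaces that miss $x_n$.
We keep one convex set for each half-space and always refine the set nearest to
$x_0$. Disjunctive cuts and best-first branching are standard in global
optimization \cite{Ba,HT}. The nested sets come from \cite{TTK}, and the linesearch
is a variant of the one in \cite{QMN}. Nonconvex bisector cuts were used in
\cite{HLSW} for $\ell_p$-contractions in finite dimension, where the analysis relies
on volumes. For the negative results we use a resisting oracle in the sense of
\cite{NY}. Neumann \cite{Ne} studied the computability of fixed points of
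nonexpansive mappings; the obstruction found here is a lack of information, and it
applies to noncomputable methods as well.

Section~\ref{sec:pre} collects the assumptions and some known facts.
Section~\ref{sec:main} contains the algorithm, its convergence and the converse
theorems. Section~\ref{sec:ex} works through a small example.

\section{Preliminaries}\label{sec:pre}
From now on $X$ is uniformly convex. It is therefore reflexive and strictly convex,
and has the Kadec--Klee property: $v_k\rightharpoonup v$ and $\|v_k\|\to\|v\|$ imply
$v_k\to v$. Each nonempty closed convex set $K$ has a unique point $P_Kx$ nearest to
$x$. We write $B(x,R)$ for a closed ball. The space satisfies \emph{Opial's
condition} if
\[
v_k\rightharpoonup0,\quad y\ne0\quad\Longrightarrow\quad
\liminf_{k\to\infty}\|v_k\|<\liminf_{k\to\infty}\|v_k-y\| .
\]
Hilbert spaces, finite-dimensional spaces and $\ell^p$, $1<p<\infty$, satisfy it,
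whereas $L^p[0,1]$, $p\ne2$, does not \cite{Op}.

The asymptotic radius of a bounded sequence $\{v_k\}$ is the infimum over $x\in X$ of
$\limsup_k\|v_k-x\|$, and a minimizer is called an asymptotic center.

\begin{lemma}\label{lem:known}
The following hold in a uniformly convex Banach space.
\begin{enumerate}
\item[(i)] {\rm\cite{Me}} Each point of the weak closure of a bounded set is the weak
limit of a sequence from that set. The weak topology is metrizable on bounded
subsets of a separable closed subspace.
\item[(ii)] {\rm\cite{GK}} Each bounded sequence has exactly one asymptotic center.
It also has a regular subsequence, that is, one whose subsequences all have the same
asymptotic radius.
\item[(iii)] {\rm\cite{Ph}} The norm is Fr\'echet differentiable on a dense set.
\end{enumerate}
\end{lemma}

The next lemma is a form of a result of Tsukada \cite{Ts}.

\begin{lemma}\label{lem:nested}
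Let $K_0\supset K_1\supset\cdots$ be closed convex sets that all meet $B(x_0,R)$. Then
$K=\bigcap_kK_k\ne\emptyset$. If $v_k\in K_k$ and $\|v_k-x_0\|\le\dist(x_0,K)$ for all
$k$, then $v_k\to P_Kx_0$. In particular, $P_{K_k}x_0\to P_Kx_0$.
\end{lemma}
\begin{proof}
Weak compactness of the ball gives $K\ne\emptyset$. Any weak cluster point of
$\{v_k\}$ lies in $K$, at distance at most $\dist(x_0,K)$ from $x_0$, and so equals
$P_Kx_0$. Hence $v_k\rightharpoonup P_Kx_0$ and $\|v_k-x_0\|\to\|P_Kx_0-x_0\|$. Now
apply the Kadec--Klee property.
\end{proof}

The conditions imposed on a bifunction in \cite{HMA} are:
\begin{itemize}
\item[A1.] $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity);
\item[A2.] $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$ for some $c_1,c_2>0$;
\item[A3.] $f$ is jointly weakly continuous;
\item[A4.] each $f(x,\cdot)$ is convex and subdifferentiable on $C$.
\end{itemize}
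We shall need only:
\begin{itemize}
\item[B1.] $f(y,x^*)\le0$ for all $x^*\in EP(f)$ and $y\in C$;
\item[B2.] if $x_k\to x$ strongly in $C$, then $f(x_k,\cdot)\to f(x,\cdot)$ uniformly
on bounded subsets of $C$;
\item[B3.] each $f(x,\cdot)$ is convex and lower semicontinuous on $C$.
\end{itemize}
We call $S$ \emph{quasi-nonexpansive} if $\|Sx-v\|\le\|x-v\|$ for all $x\in C$ and
$v\in F(S)$. Nonexpansive mappings are continuous and quasi-nonexpansive.

\begin{lemma}\label{lem:sets}
Conditions A1, A3, A4 imply B1--B3. Under B1--B3 the set $EP(f)$ is closed and convex.
So is $F(S)$ for a continuous quasi-nonexpansive mapping $S$.
\end{lemma}
\begin{proof}
Conditions B1 and B3 are immediate. If B2 failed, there would be $x_k\to x$ and a
bounded sequence $\{y_k\}\subset C$ with $|f(x_k,y_k)-f(x,y_k)|\ge\epsilon>0$. Along a
subsequence $y_k\rightharpoonup y\in C$, and by A3 both terms tend to $f(x,y)$, which
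is impossible.

Assume B1--B3. Then $EP(f)$ lies in the closed convex set of those $x\in C$ with
$f(y,x)\le0$ for all $y\in C$. For such an $x$, and $y_t=(1-t)x+ty$ with $0<t<1$, we
have $0=f(y_t,y_t)\le tf(y_t,y)$. Letting $t\to0$ gives $f(x,y)\ge0$, so the two sets
coincide.

Finally, $F(S)$ is closed by continuity. If $a,b\in F(S)$ and $z$ lies on the segment
$[a,b]$, then $Sz\in B(a,\|z-a\|)\cap B(b,\|z-b\|)$. By strict convexity this
intersection is $\{z\}$.
\end{proof}

\section{Main results}\label{sec:main}
Until the end of the proof of Theorem~\ref{th:main}, the bifunctions $f_i$ satisfy
B1--B3 and the mappings $S_j:C\to C$ are continuous and quasi-nonexpansive. By
Lemma~\ref{lem:sets}, $F$ is closed and convex.

If $r=Sx-x$ and $v\in F(S)$, then $h=v-x$ satisfies $\|h-r\|\le\|h\|$. The following
notion replaces this nonconvex constraint by a finite choice of linear ones.

\begin{definition}
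A \emph{cutting rule} on $X$ assigns to each $r\in X\setminus\{0\}$ and $R>0$ a finite
set $\Phi(r,R)\subset X^*$ such that
\begin{itemize}
\item[R1.] if $\|h\|\le R$ and $\|h-r\|\le\|h\|$, then $\varphi(h)\ge1$ for some
$\varphi\in\Phi(r,R)$;
\item[R2.] if $0\ne r_k\to r\ne0$, then $\bigcup_k\Phi(r_k,R)$ is bounded in $X^*$.
\end{itemize}
\end{definition}

A cutting rule depends on the space only, not on the problem. In a Hilbert space we
may take the single functional $h\mapsto2\langle r,h\rangle/\|r\|^2$. Other spaces are
treated in Lemmas~\ref{lem:rule} and \ref{lem:lp}.

The algorithm keeps a radius $R_n$ and a finite list $\mathcal L_n$ of closed convex
sets. Entries of the list are regarded as distinct even if they are equal as sets.

\begin{algorithm}[Parallel branching hybrid extragradient method]\label{alg}\ \\
\textbf{Initialization.} Choose a cutting rule $\Phi$, a point $x_0\in C$ and any
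$\rho>0$. Put $R_0=1$, $\mathcal L_0=\{C\}$, $C_0=C$ and $n=0$.\\
\textbf{Step 1.} For $i=1,\dots,N$ compute in parallel
\[
y_n^i=\argmin\{\rho f_i(x_n,y)+\tfrac12\|y-x_n\|^2:\ y\in C\}.
\]
\textbf{Step 2.} For $i=1,\dots,N$, in parallel, find the largest
$t_n^i\in\{\frac12,\frac14,\dots\}$ for which $w_n^i=x_n+t_n^i(y_n^i-x_n)$ satisfies
\begin{equation}\label{eq:ls}
f_i(w_n^i,y_n^i)\le\tfrac12f_i(x_n,y_n^i),
\end{equation}
and compute $z_n^i=P_{D_n^i}x_n$, where $D_n^i=\{v\in C:f_i(w_n^i,v)\le0\}$.\\
\textbf{Step 3.} Let $\bar z_n=z_n^{i_n}$ be farthest from $x_n$ among the $z_n^i$.
Choose $\psi_n\in X^*$ with $\|\psi_n\|\le1$ such that
\[
D_n^{i_n}\subset H_n:=\{v\in X:\ \psi_n(v-x_n)\ge\|\bar z_n-x_n\|\}.
\]
\textbf{Step 4.} Compute the vectors $S_jx_n-x_n$, $j=1,\dots,M$, in parallel, and let
$r_n=S_{j_n}x_n-x_n$ be a longest one.\\
\textbf{Step 5.} If $r_n=0$, the only \emph{successor} of $C_n$ is $C_n\cap H_n$.
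Otherwise its successors are
\[
\{v\in C_n\cap H_n:\ \varphi(v-x_n)\ge1\},\qquad\varphi\in\Phi(r_n,2R_n).
\]
Project $x_0$ in parallel onto the nonempty successors. Form $\mathcal L_{n+1}$ from
$\mathcal L_n$ by replacing $C_n$ with those successors that meet $B(x_0,R_n)$.\\
\textbf{Step 6.} If $\mathcal L_{n+1}$ is empty, \emph{restart}: put $R_{n+1}=2R_n$ and
$\mathcal L_{n+1}=\{C\}$. Otherwise put $R_{n+1}=R_n$.\\
\textbf{Step 7.} Let $C_{n+1}$ be an entry of $\mathcal L_{n+1}$ nearest to $x_0$, and
put $x_{n+1}=P_{C_{n+1}}x_0$. Increase $n$ by one and return to Step 1.
\end{algorithm}

Every entry is the intersection of $C$ with finitely many half-spaces. We show first
that cutting rules exist.

\begin{lemma}\label{lem:rule}
If $X$ satisfies Opial's condition, then it has a cutting rule.
\end{lemma}
\begin{proof}
Fix $R>0$ and $r\ne0$, and put
\[
W_\delta=\{h:\ \|h\|\le R,\ \|h-r\|\le\|h\|+\delta\}.
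\]
We claim that $0$ is outside the weak closure of $W_\delta$ for some $\delta>0$.
Otherwise, by Lemma~\ref{lem:known}(i), each $W_{1/k}$ contains a weakly null sequence.
All these sequences lie in one bounded subset of a separable closed subspace. By
metrizability we can select $h_k\in W_{1/k}$ with $h_k\rightharpoonup0$. Then
$\liminf\|h_k-r\|\le\liminf\|h_k\|$, contrary to Opial's condition.

Hence there are $\delta>0$ and a finite set $\Psi\subset X^*$ such that the weak
neighbourhood $\{h:\varphi(h)<1\text{ for all }\varphi\in\Psi\}$ misses $W_\delta$. If
$\|r'-r\|\le\delta$, $\|h\|\le R$ and $\|h-r'\|\le\|h\|$, then $h\in W_\delta$. Thus the
same set $\Psi$ satisfies R1 for all $r'$ near $r$.

Let $\kappa(r,R)$ be the infimum of $\max_{\varphi\in\Psi}\|\varphi\|$ over all nonempty
finite sets $\Psi$ satisfying R1 for $(r,R)$. We have shown that $\kappa(\cdot,R)$ is
finite and locally bounded on $X\setminus\{0\}$. Take for $\Phi(r,R)$ any such set whose
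elements have norm at most $\kappa(r,R)+1$. Then R2 holds too.
\end{proof}

In $\ell^p$ it suffices to cut along coordinates. We write $r(i)$ for the coordinates of
$r$. For an integer $m\ge0$, let $I_m=\{i:|r(i)|\ge2^{-m}\}$, and write $r=a_m+b_m$ with
$a_m$ supported on the finite set $I_m$ and $b_m$ supported off it.

\begin{lemma}\label{lem:lp}
Let $X=\ell^p$, $1<p<\infty$, and $\gamma=(3^p-1)/4^p$. For $r\ne0$ and $R>0$, let $m\ge0$
be the least integer with
\begin{equation}\label{eq:tail}
pR^{p-1}\|b_m\|<\gamma\|a_m\|^p .
\end{equation}
Then $\Phi(r,R)=\{h\mapsto4h(i)/r(i):\ i\in I_m\}$ is a cutting rule.
\end{lemma}
\begin{proof}
The integer exists because $b_m\to0$. Let $\|h\|\le R$ and suppose that $h(i)/r(i)<1/4$
for all $i\in I_m$. By convexity of $|s|^p$, the function $|s-1|^p-|s|^p$ is nonincreasing,
and its value at $1/4$ is $\gamma$. So $|h(i)-r(i)|^p-|h(i)|^p\ge\gamma|r(i)|^p$ for
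$i\in I_m$. For $i\notin I_m$, the same difference is at least $-p|h(i)|^{p-1}|r(i)|$.
Summing and using H\"older's inequality, we get
\[
\|h-r\|^p-\|h\|^p\ge\gamma\|a_m\|^p-pR^{p-1}\|b_m\|>0 .
\]
This proves R1. For another vector $r'$, with parts $a_m',b_m'$, we have
\[
\|b_m'\|\le\|\min(|r|,2^{-m})\|+\|r'-r\|,\qquad\|a_m'\|\ge\|r'\|-\|b_m'\| ,
\]
where the minimum is taken coordinatewise. By dominated convergence,
$\|\min(|r|,2^{-m})\|\to0$ as $m\to\infty$. Hence one integer $m_*$ satisfies
\eqref{eq:tail} for all $r'$ near $r$. The corresponding functionals have norm at most
$2^{m_*+2}$, which proves R2.
\end{proof}

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg} is well defined. For every $n$, the entries of $\mathcal L_n$ cover
$F\cap B(x_0,R_n)$, and
\begin{equation}\label{eq:outer}
\|x_n-x_0\|\le\dist(x_0,F),
\end{equation}
where $\dist(x_0,\emptyset)=\infty$. No restart occurs at iteration $n$ if
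$R_n\ge\dist(x_0,F)$.
\end{lemma}
\begin{proof}
By B3, $f_i(x_n,\cdot)$ has a continuous affine minorant on $C$. The objective in Step 1 is
thus coercive, lower semicontinuous and strictly convex, so $y_n^i$ exists and is unique.
Comparison with $y=x_n$ gives
\begin{equation}\label{eq:desc}
f_i(x_n,y_n^i)\le-\frac1{2\rho}\|y_n^i-x_n\|^2 .
\end{equation}
If $y_n^i=x_n$, then \eqref{eq:ls} holds with $t_n^i=1/2$. Otherwise $f_i(x_n,y_n^i)<0$, and
\eqref{eq:ls} holds for all small steps by B2. The set $D_n^i$ is closed and convex and
contains $w_n^i$, so $z_n^i$ exists. If $\bar z_n=x_n$, we may take $\psi_n=0$. Otherwise we
take a unit functional separating $D_n^{i_n}$ from the open ball of radius
$\|\bar z_n-x_n\|$ about $x_n$; in a smooth space it is the norming functional of
$\bar z_n-x_n$.

Each entry of $\mathcal L_n$ meets $B(x_0,R_n)$, so $\|x_n-x_0\|\le R_n$. The covering
property holds for $n=0$ and after a restart. Assume it holds for $n$, and let
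$v\in F\cap B(x_0,R_n)$ belong to $C_n$. By B1, $v\in D_n^{i_n}\subset H_n$. The vector
$h=v-x_n$ satisfies $\|h\|\le2R_n$ and
\[
\|h-r_n\|=\|v-S_{j_n}x_n\|\le\|h\| .
\]
Using R1 when $r_n\ne0$, we see that $v$ lies in a successor of $C_n$, and that successor is
kept. So the list formed in Step 5 covers $F\cap B(x_0,R_n)$. This proves the covering
property and the last assertion. If $R_n<\dist(x_0,F)$, then \eqref{eq:outer} is clear.
Otherwise some entry contains $P_Fx_0$, and \eqref{eq:outer} follows from the choice of $C_n$.
\end{proof}

\begin{lemma}\label{lem:EP}
Let $f$ satisfy B1--B3, and let $\{x_k\}\subset C$ be any sequence converging strongly to
$\bar x$. Let $y_k,t_k,w_k,z_k$ be obtained from $x_k$ and $f$ as in Steps 1 and 2. If
$\|z_k-x_k\|\to0$, then $\bar x\in EP(f)$.
\end{lemma}
\begin{proof}
Put $G_k(y)=\rho f(x_k,y)+\frac12\|y-x_k\|^2$ and
$G(y)=\rho f(\bar x,y)+\frac12\|y-\bar x\|^2$, and let $\bar y$ be the minimizer of $G$ on $C$.
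By B2, $G_k\to G$ uniformly on bounded subsets of $C$.

We first show that $y_k\to\bar y$. We have $G(\bar x)=0$, and by coercivity $G\ge1$ on
$\{y\in C:\|y-\bar x\|=s\}$ for some $s>0$. For large $k$, $G_k>G_k(\bar x)$ on that set, and
convexity forces $\|y_k-\bar x\|<s$. Uniform convergence now gives $G(y_k)\to G(\bar y)$, and
so $y_k\rightharpoonup\bar y$. Both summands of $G$ are weakly lower semicontinuous, so each
converges to its value at $\bar y$. In particular $\|y_k-\bar x\|\to\|\bar y-\bar x\|$, and the
Kadec--Klee property gives $y_k\to\bar y$.

Suppose that $\bar y\ne\bar x$. By \eqref{eq:desc}, there is $a>0$ with $f(x_k,y_k)\le-2a$ for
large $k$. Pass to a subsequence with $t_k\to t\in[0,1/2]$. If $t=0$, the points
$w_k'=x_k+2t_k(y_k-x_k)$ tend to $\bar x$ and, for large $k$, were rejected by the linesearch.
Thus
\[
f(w_k',y_k)-f(x_k,y_k)>-\tfrac12f(x_k,y_k)\ge a ,
\]
while the left side tends to zero by B2. Hence $t>0$. Now $w_k\to\bar w=(1-t)\bar x+t\bar y$ and
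$z_k\to\bar x$. From B2, B3 and \eqref{eq:ls},
\[
f(\bar w,\bar x)\le\liminf_kf(w_k,z_k)\le0,\qquad
f(\bar w,\bar y)\le\liminf_kf(w_k,y_k)\le-a .
\]
By convexity $0=f(\bar w,\bar w)\le-ta$, a contradiction.

Therefore $\bar y=\bar x$. For $v\in C$ and $0<\lambda<1$ this gives
\[
0\le G(\bar x+\lambda(v-\bar x))\le\rho\lambda f(\bar x,v)+\tfrac12\lambda^2\|v-\bar x\|^2 .
\]
Dividing by $\lambda$ and letting $\lambda\to0$, we get $f(\bar x,v)\ge0$.
\end{proof}

Call an infinite sequence $n_0<n_1<\cdots$ a \emph{chain} if, for each $k$, the entry
$C_{n_{k+1}}$ is one of the successors created at iteration $n_k$. A restart happens only when no
entry is left, so the radius is constant along a chain.

\begin{lemma}\label{lem:chain}
For every chain, the set $K=\bigcap_kC_{n_k}$ is nonempty, $x_{n_k}\to P_Kx_0$, and $P_Kx_0\in F$.
\end{lemma}
\begin{proof}
Let $R$ be the radius along the chain. The sets $C_{n_k}$ decrease and meet $B(x_0,R)$, so
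$x_{n_k}\to\bar x:=P_Kx_0$ by Lemma~\ref{lem:nested}. Since $x_{n_{k+1}}\in H_{n_k}$, we have for
every $i$
\[
\|z_{n_k}^i-x_{n_k}\|\le\|\bar z_{n_k}-x_{n_k}\|\le\|x_{n_{k+1}}-x_{n_k}\|\to0 .
\]
Lemma~\ref{lem:EP} gives $\bar x\in EP(f_i)$.

Some index $j$ equals $j_{n_k}$ for infinitely many $k$. Along those $k$, continuity gives
$r_{n_k}\to r:=S_j\bar x-\bar x$ and $\|r\|=\max_l\|S_l\bar x-\bar x\|$. Suppose $r\ne0$. For all
large such $k$, Step 5 provides $\varphi_k\in\Phi(r_{n_k},2R)$ with
\[
1\le\varphi_k(x_{n_{k+1}}-x_{n_k})\le\|\varphi_k\|\,\|x_{n_{k+1}}-x_{n_k}\| .
\]
The right side tends to zero by R2. Hence $r=0$, and $\bar x\in F$.
\end{proof}

\begin{theorem}\label{th:main}
Let $X$ be a uniformly convex Banach space satisfying Opial's condition, and let $C\subset X$ be
nonempty, closed and convex. Let $f_1,\dots,f_N$ satisfy B1--B3, and let $S_1,\dots,S_M:C\to C$ be
nonexpansive or, more generally, continuous and quasi-nonexpansive. Then $X$ has a cutting rule,
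and for any cutting rule Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] If $F\ne\emptyset$, there are finitely many restarts, \eqref{eq:outer} holds for all $n$,
and $\{x_n\}$ converges strongly to $x^\dagger=P_Fx_0$.
\item[(ii)] If $F=\emptyset$, then $R_n\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
A cutting rule exists by Lemma~\ref{lem:rule}. By Lemma~\ref{lem:inv}, \eqref{eq:outer} holds, and
the number of restarts is finite when $F\ne\emptyset$. It therefore suffices to assume that there
are finitely many restarts, and to prove that $F\ne\emptyset$ and $x_n\to P_Fx_0$.

Let $n_0$ be the first iteration after the last restart, or $n_0=0$ if there is none. For $n>n_0$,
define the parent of $n$ to be the iteration that created the entry $C_n$. This makes
$\{n:n\ge n_0\}$ a tree with root $n_0$ in which every vertex has finitely many children. If $m$ is a
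descendant of $n$, then $C_m\subset C_n$.

Let $I$ be any infinite set of iterations. A vertex with infinitely many descendants in $I$ has a
child with the same property. So there is a chain $n_0<n_1<\cdots$ in which each $n_k$ has infinitely
many descendants in $I$. Put $K=\bigcap_kC_{n_k}$. By Lemma~\ref{lem:chain},
$x_{n_k}\to P_Kx_0\in F$, and in particular $F\ne\emptyset$. By \eqref{eq:outer},
$\|P_Kx_0-x_0\|\le\dist(x_0,F)$. Hence $P_Kx_0=x^\dagger$ and $\dist(x_0,K)=\dist(x_0,F)$.

Choose $m_0<m_1<\cdots$ in $I$ with $m_k$ a descendant of $n_k$. Then $x_{m_k}\in C_{n_k}$, and
$\|x_{m_k}-x_0\|\le\dist(x_0,K)$ by \eqref{eq:outer}. Lemma~\ref{lem:nested} gives
$x_{m_k}\to x^\dagger$. Thus every subsequence of $\{x_n\}$ has a further subsequence converging to
$x^\dagger$, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:lp}
Let $X$ be a Hilbert space or $\ell^p$, $1<p<\infty$. Let the $f_i$ satisfy A1, A3, A4, let the $S_j$
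be nonexpansive, and let $F\ne\emptyset$. Then, for every $\rho>0$, Algorithm~\ref{alg} with the
explicit cutting rules above converges strongly to $P_Fx_0$.
\end{corollary}
\begin{proof}
Combine Theorem~\ref{th:main} with Lemmas~\ref{lem:sets} and \ref{lem:lp}.
\end{proof}

\begin{corollary}
Let $X$, $C$ and $S_j$ be as in Theorem~\ref{th:main}. Let $A_i:C\to X^*$ be norm continuous and
pseudomonotone, and put $f_i(x,y)=\langle A_ix,y-x\rangle$. If the variational inequalities and the
fixed point problems have a common solution, Algorithm~\ref{alg} converges strongly to the common
solution nearest to $x_0$.
\end{corollary}
\begin{proof}
Conditions B1 and B3 are clear, and B2 follows from
\[
|f_i(x',y)-f_i(x,y)|\le\|A_ix'-A_ix\|\,\|y-x'\|+\|A_ix\|\,\|x'-x\| .\qedhere
\]
\end{proof}

\begin{remark}
In a Hilbert space, with the one-functional rule, the list has a single entry and
Algorithm~\ref{alg} is a shrinking projection method. Unlike \eqref{eq:HMA}, it retains its earlier
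cuts. In any space one may stop if $\bar z_n=x_n$ and $r_n=0$. Indeed, Lemma~\ref{lem:EP} applied to a
constant sequence then gives $x_n\in F$, and \eqref{eq:outer} gives $x_n=x^\dagger$.
\end{remark}

We now turn to the converse, for which we must say what a method is.

\begin{definition}\label{def:method}
Let $X$, $C$, $x_0$ and the bifunctions be known completely. A \emph{method} produces query points
$q_1,q_2,\dots\in C$ and iterates $x_1,x_2,\dots\in X$. The points $x_n$ and $q_{n+1}$ are arbitrary
functions of the values of the mappings at $q_1,\dots,q_n$ and of a random seed, whose law does not
depend on the mappings. We require only that, for all nonexpansive mappings, these points be Borel
random vectors. The method is \emph{deterministic} if it ignores the seed.
\end{definition}

A scheme that makes finitely many evaluations per iteration fits this definition: one repeats the
current iterate until the next one is ready. Algorithm~\ref{alg} is a deterministic method with
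$q_{n+1}=x_n$. Inequality \eqref{eq:outer} holds whenever $x_n$ is a point nearest to $x_0$ in some set
containing $F$, convex or not, and we take it as the defining feature of a hybrid method.

Without Opial's condition, fixed points can be hidden from any finite set of queries.

\begin{lemma}\label{lem:hide}
Suppose that $X$ does not satisfy Opial's condition. Then there are vectors
$u_m\rightharpoonup u\ne0$ and nonexpansive mappings $T_m:X\to X$ such that
\begin{enumerate}
\item[(a)] $T_m$ fixes every point of the segment $[0,u_m]$;
\item[(b)] for each $x\in X$, we have $T_mx=0$ for all sufficiently large $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $v_m\rightharpoonup0$ and $y\ne0$ such that, after passing to a subsequence,
\begin{equation}\label{eq:notopial}
\lim_m\|v_m-y\|\le\liminf_m\|v_m\| .
\end{equation}
This inequality is inherited by subsequences, so by Lemma~\ref{lem:known}(ii) we may assume that
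$\{v_m\}$ is regular. Let $c$ be its asymptotic center and $\theta$ its asymptotic radius. Every
subsequence has radius $\theta$, and therefore has $c$ as its unique center. Applying this to
subsequences that realize the lower limits, we obtain
\begin{equation}\label{eq:center}
\lim_m\|v_m-c\|=\theta<\liminf_m\|v_m-z\|\qquad\text{for all }z\ne c .
\end{equation}
If $c=0$, then \eqref{eq:center} with $z=y$ contradicts \eqref{eq:notopial}. So
$u_m:=v_m-c\rightharpoonup u:=-c\ne0$, and we may assume that all $u_m\ne0$. Define
\[
T_mx=\max\{0,\ \|u_m\|-\|u_m-x\|\}\,\frac{u_m}{\|u_m\|}.
\]
The scalar factor is $1$-Lipschitz in $x$, so $T_m$ is nonexpansive, and (a) is immediate. In
particular $T_m0=0$. For $x\ne0$, \eqref{eq:center} with $z=c+x$ gives $\|u_m-x\|>\|u_m\|$ for large
$m$, which proves (b).
\end{proof}

By (b) and dominated convergence, any finitely many random vectors $q_1,\dots,q_n$ satisfy
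\begin{equation}\label{eq:hidden}
\mathbb P(T_mq_1=\dots=T_mq_n=0)\to1\qquad(m\to\infty).
\end{equation}

\begin{theorem}\label{th:char}
For a uniformly convex Banach space $X$ the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ satisfies Opial's condition.
\item[(ii)] For every closed convex $C\subset X$, every $x_0\in C$ and all $f_1,\dots,f_N$ satisfying
B1--B3, there is a deterministic method such that \eqref{eq:outer} holds for all $n$ and
$x_n\to P_Fx_0$, whenever $S_1,\dots,S_M$ are nonexpansive and $F\ne\emptyset$.
\item[(iii)] For every $x_0\in X$ there is a method with the following property. For each nonexpansive
$S:X\to X$ with $F(S)\ne\emptyset$, almost surely $\|x_n-x_0\|\le\dist(x_0,F(S))$ for all $n$ and
$\{x_n\}$ converges weakly to a fixed point of $S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{th:main} shows that (i) implies (ii). Taking $C=X$, $N=M=1$ and $f_1=0$ shows that (ii)
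implies (iii). Assume that (iii) holds and (i) fails, and take $u_m,u,T_m$ from Lemma~\ref{lem:hide}.

By Lemma~\ref{lem:known}(iii), there is $x_0$ with $\|x_0-u\|<\|u\|/2$ at which the norm has a
Fr\'echet derivative $\psi$. Then $\|\psi\|=1$ and $\psi(x_0)=\|x_0\|$, so
$\psi(u)\ge\|x_0\|-\|x_0-u\|>0$. Since $\{u_m\}$ is bounded,
\[
\|x_0-tu_m\|=\|x_0\|-t\psi(u_m)+o(t)\qquad(t\downarrow0)
\]
uniformly in $m$. Moreover $\psi(u_m)\to\psi(u)$, and $tu_m\in F(T_m)$ for $0\le t\le1$. Hence there is
$\eta>0$ such that
\begin{equation}\label{eq:gap}
\dist(x_0,F(T_m))\le\|x_0\|-\eta\qquad\text{for all large }m .
\end{equation}

Run the method on $S=0$. Almost surely $x_n\rightharpoonup0$, and so
$\liminf\|x_n-x_0\|\ge\|x_0\|$. Fix $n$ such that $\|x_n-x_0\|>\|x_0\|-\eta$ with probability greater
than $1/2$. By \eqref{eq:hidden}, for large $m$ the mapping $T_m$ vanishes at the first $n$ queries of
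this run with probability greater than $1/2$. When both events occur, the run on $T_m$ with the same seed
receives the same answers and returns the same $x_n$. By \eqref{eq:gap},
$\|x_n-x_0\|>\dist(x_0,F(T_m))$ with positive probability. This contradicts (iii).
\end{proof}

Theorem~\ref{th:char} leaves room for methods that violate \eqref{eq:outer}, such as those of Mann,
Halpern or viscosity type. In $L^p$ they fail too. For a Banach space $Y$, let $\ell^p(Y)$ be the space
of sequences $x=(x^0,x^1,\dots)$ in $Y$ with $\|x\|^p=\sum_k\|x^k\|^p<\infty$. Splitting $[0,1]$ into
countably many intervals shows that $L^p[0,1]$ is linearly isometric to $\ell^p(L^p[0,1])$.

\begin{theorem}\label{th:Lp}
Let $1<p<\infty$ and $X=\ell^p(Y)$, where $Y$ is uniformly convex and does not satisfy Opial's condition;
for instance, let $X=L^p[0,1]$ with $p\ne2$. There are a closed ball $C\subset X$ and a monotone
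bifunction $f$ satisfying A1--A4 with the following property. For every method there is a nonexpansive
$S:C\to C$ such that $F=EP(f)\cap F(S)$ is nonempty, but the (outer) probability that $\{x_n\}$ converges
weakly to a point of $F$ is less than $3/4$. In particular, every deterministic method fails for some
such $S$.
\end{theorem}
\begin{proof}
\emph{The bifunction.} Apply Lemma~\ref{lem:hide} in $Y$. Choose $\varphi\in Y^*$ with $\varphi(u)=2$, and
discard finitely many terms so that $\varphi(u_m)\ge1$ for all $m\ge1$. Put $e_m=u_m/\varphi(u_m)$ and
$b=\sup_m\|u_m\|$. Then $\varphi(e_m)=1$, $\|e_m\|\le b$, and $T_m$ fixes $[0,e_m]$. Let $C=B(0,2b)\subset X$
and $\tau(x)=\varphi(x^0)$. For $k\ge1$ define
\[
a_k(x)=\begin{cases}
\varphi(x^k)-2^{-k}\tau(x),&k\text{ odd},\\
\varphi(x^k)-2^{-k}(1-\tau(x)),&k\text{ even},
\end{cases}
\]
and put
\[
g(x)=\sum_{k\ge1}2^{-k}a_k(x)^2,\qquad f(x,y)=g(y)-g(x).
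\]
The series converges uniformly on bounded sets. So $g$ is convex and continuous on $X$, and weakly
continuous on $C$. Also $f(x,y)+f(y,z)=f(x,z)$. Hence $f$ is monotone and satisfies A1--A4.

\emph{The mappings.} Put $T_\infty=0$. Given $m_k\in\{1,2,\dots,\infty\}$ for $k\ge1$, define
\begin{equation}\label{eq:S}
Sx=(x^0,\ T_{m_1}x^1,\ T_{m_2}x^2,\dots).
\end{equation}
Each $T_m$ is nonexpansive and fixes $0$, so $S$ is nonexpansive and maps $C$ into $C$. Call the block
$k\ge1$ \emph{active} if $m_k<\infty$.

If all even blocks are active, consider the point with $x^k=2^{-k}e_{m_k}$ for even $k\ge2$ and all other
components zero. If all odd blocks are active, consider the point with $x^0=e_1$, $x^k=2^{-k}e_{m_k}$ for
odd $k$, and all other components zero. In each case the point lies in $C$, is fixed by $S$, and is a zero
of $g$. Thus $\min_Cg=0$ and $EP(f)=\{x\in C:a_k(x)=0\text{ for all }k\}$. If block $k$ is inactive, every
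fixed point of $S$ has $x^k=0$. Consequently:
\begin{enumerate}
\item[(1)] $F\ne\emptyset$ if all even blocks or all odd blocks are active;
\item[(2)] $\tau=0$ on $F$ if some odd block is inactive, and $\tau=1$ on $F$ if some even block is inactive.
\end{enumerate}

\emph{Activating blocks unnoticed.} Fix a method, and use the same seed for all runs. Write $x_n[S]$ for
its $n$th iterate on $S$. For $\sigma=(\sigma_1,\sigma_2,\dots)\in\{0,1\}^{\mathbb N}$ we define mappings
$S_l^\sigma$ of the form \eqref{eq:S} by induction on $l$. In $S_0^\sigma$ no block is active. To obtain
$S_l^\sigma$ from $S_{l-1}^\sigma$, activate the first inactive block $k$ with $k\equiv\sigma_l\pmod2$. Take
for $m_k$ the least integer such that the event
\[
E_l=\{T_{m_k}\text{ vanishes at the $k$th components of the first $l$ queries of the run on }S_{l-1}^\sigma\}
\]
has probability at least $1-2^{-l}$. This is possible by \eqref{eq:hidden}. Note that $S_l^\sigma$ depends
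only on $\sigma_1,\dots,\sigma_l$. Let $S^\sigma$ be the mapping in which all these activations have been made.

At least one digit occurs infinitely often in $\sigma$. By (1), the solution set $F^\sigma$ belonging to
$S^\sigma$ is nonempty. By (2),
\begin{equation}\label{eq:tau}
\text{if $\sigma$ is eventually equal to $\varepsilon\in\{0,1\}$, then $\tau=\varepsilon$ on $F^\sigma$.}
\end{equation}

On $E_l$, the runs on $S_{l-1}^\sigma$ and $S_l^\sigma$ have the same first $l$ queries and answers. On
$\bigcap_{l>n}E_l$, the first $n$ queries and answers are therefore the same for all $S_l^\sigma$ with
$l\ge n$. They are the same for $S^\sigma$ too, because each component of $S^\sigma q$ equals the
corresponding component of $S_l^\sigma q$ for large $l$. So $x_n[S^\sigma]=x_n[S_n^\sigma]$ outside an event of
probability at most $2^{-n}$. It follows that, if $\sigma$ and $\sigma'$ have the same first $n$ digits, then
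\begin{equation}\label{eq:couple}
x_n[S^\sigma]=x_n[S^{\sigma'}]\quad\text{outside an event of probability at most }2^{1-n}.
\end{equation}

\emph{Forcing oscillation.} Suppose that, for every $\sigma$, the iterates on $S^\sigma$ converge weakly to a
point of $F^\sigma$ with probability at least $3/4$. Let $\varepsilon_j\in\{0,1\}$ be the parity of $j$. We
construct integers $0=n_0<n_1<\cdots$ and a sequence $\sigma$ with $\sigma_l=\varepsilon_j$ for
$n_{j-1}<l\le n_j$. Suppose that the first $n_{j-1}$ digits are chosen. Continue them by the constant
$\varepsilon_j$, and call the result $\sigma^j$. By \eqref{eq:tau}, $\tau(x_n[S^{\sigma^j}])\to\varepsilon_j$
with probability at least $3/4$. So we can choose $n_j>\max\{n_{j-1},7\}$ with
\[
\mathbb P\big(|\tau(x_{n_j}[S^{\sigma^j}])-\varepsilon_j|<1/3\big)\ge0.7 .
\]
The resulting $\sigma$ shares its first $n_j$ digits with $\sigma^j$. By \eqref{eq:couple}, each event
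\[
\Omega_j=\{|\tau(x_{n_j}[S^\sigma])-\varepsilon_j|<1/3\}
\]
has probability at least $0.7-2^{-7}>2/3$. Hence $\mathbb P(\Omega_j\cap\Omega_{j+1})>1/3$ for every $j$, and
with probability at least $1/3$ infinitely many of these intersections occur. In that case
$\tau(x_n[S^\sigma])$ is infinitely often below $1/3$ and infinitely often above $2/3$. Since $\tau\in X^*$, the
iterates on $S^\sigma$ converge weakly with probability at most $2/3$. This is a contradiction.
\end{proof}

\begin{remark}
In $L^p[0,1]$ each of the two problems can be solved separately. Halpern's iteration converges strongly to a
fixed point of $S$ \cite{ST}. Algorithm~\ref{alg} with $S_j=I$ never calls the cutting rule, so its convergence
proof applies to the equilibrium problem alone. It is the common solution that cannot be approximated.
Theorems~\ref{th:main} and \ref{th:Lp} also show that, for a uniformly convex space $X$ linearly isometric to
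$\ell^p(X)$, the existence of convergent methods of any kind is equivalent to Opial's condition.
\end{remark}

Theorem~\ref{th:main} gives no rate of convergence. For $p\ne2$, no deterministic method has a rate independent
of the dimension, even for the residuals. For $x\in\mathbb R^d$, write $\mathsf Ex=\frac1d\sum_ix(i)$; products
and powers of vectors are taken coordinatewise.

\begin{proposition}\label{prop:dim}
Let $1<p<\infty$, $p\ne2$. Let $C=X=\mathbb R^d$ with $\|x\|=(\mathsf E|x|^p)^{1/p}$, and let
$f(x,y)=(\mathsf Ey-1)^2-(\mathsf Ex-1)^2$. There are $c,R>0$, depending only on $p$, with the following property.
For every deterministic method and every $1\le n\le cd$, there is a linear nonexpansive $S$ such that
$F\cap B(0,R)\ne\emptyset$ and
\[
\|x_l-Sx_l\|+\dist(x_l,EP(f))\ge1,\qquad l=1,\dots,n .
\]
\end{proposition}
\begin{proof}
Here $EP(f)=\{x:\mathsf Ex=1\}$ and $\dist(x,EP(f))=|\mathsf Ex-1|$. Put $s=1/(p-1)$, $\alpha=(2^s+1)/3$ and
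$\beta=(2^s-2)/3\ne0$. The function $\sgn(t)|t|^s-\alpha t-\beta$ vanishes at $-1$ and at $2$. Let $\Gamma>0$ be its
maximum modulus on $[-1,2]$, and put $c=|\beta|/(6\Gamma)$ and $R=2^{s+1}/|\beta|$.

Run the method on the zero mapping, and let $\xi$ be a vertex of the nonempty polytope
\[
\{\xi\in[-1,2]^d:\ \mathsf E\xi=0,\ \ \mathsf E(\xi q_l)=\mathsf E(\xi x_l)=0\ \text{ for }l=1,\dots,n\}.
\]
At most $2n+1\le3n$ of its coordinates lie in $(-1,2)$. So $u=\sgn(\xi)|\xi|^s$ satisfies
$|\mathsf Eu-\beta|\le3n\Gamma/d\le|\beta|/2$. In particular $u\ne0$. Define $Sx=\mathsf E(\xi x)\,u/\mathsf E(\xi u)$.
Since $\xi$ and $u$ give equality in H\"older's inequality, $\|S\|=1$. The point $u/\mathsf Eu$ belongs to $F$ and has
norm at most $R$. The mapping $S$ vanishes at $q_1,\dots,q_n$, so the method returns the same $x_1,\dots,x_n$ on $S$.
Finally $Sx_l=0$, and $\|x_l\|+|\mathsf Ex_l-1|\ge1$.
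\end{proof}

For $p=2$, in contrast, take $x_1=P_{EP(f)}0$ and $x_{l+1}=P_{EP(f)}\big(\frac12(x_l+Sx_l)\big)$. Each step decreases
the squared distance to a solution by at least $\frac14\|x_l-Sx_l\|^2$. So the same residual is at most $2R/\sqrt n$
for some $l\le n$, in every dimension.

\section{Numerical example}\label{sec:ex}
The following exact computation shows that new cuts are needed already in the plane. Let $C=X=\mathbb R^2$ with
$\|(a,b)\|=(|a|^3+|b|^3)^{1/3}$, and put
\[
S(a,b)=\frac{a+4b}{9}\,(1,2),\qquad f(x,y)=g(y)-g(x),\qquad g(a,b)=|a-5| .
\]
By H\"older's inequality $|a+4b|\le9^{2/3}\|(a,b)\|$, and $\|(1,2)\|=9^{1/3}$. So $S$ is nonexpansive. Its fixed points
form the line spanned by $(1,2)$, and $F=\{(5,10)\}$. Take $x_0=(4,-1)$, so that $Sx_0=0$.

The half-space attached to the pair $x_0,Sx_0$ by the Euclidean norm is $\{4a-b\le17/2\}$. The one attached to it by the
functional $\phi(v,x)=\|v\|^2-2\langle v,Jx\rangle+\|x\|^2$, as in \cite{MT05,AC}, is
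\[
\{v:\phi(v,Sx_0)\le\phi(v,x_0)\}=\{16a-b\le65/2\}.
\]
At the solution the two linear forms take the values $10$ and $70$, so both cuts remove it. In particular, $S$ is not
relatively nonexpansive.

Now apply Algorithm~\ref{alg} with $\rho=1$ and the rule of Lemma~\ref{lem:lp}. Steps 1--3 give $y_0=(5,-1)$, $t_0=1/2$,
$w_0=\bar z_0=(9/2,-1)$ and $H_0=\{a\ge9/2\}$. Step 4 gives $r_0=(-4,1)$. Inequality \eqref{eq:tail} holds with $m=0$, and
the rule yields the alternative
\[
a\le3\qquad\text{or}\qquad b\ge-3/4 .
\]
The first successor is empty. The second is $C_1=\{a\ge9/2,\ b\ge-3/4\}$, which meets $B(x_0,1)$ and contains the solution.
The next iterate is $x_1=(9/2,-3/4)$, and $x_n\to(5,10)$ by Theorem~\ref{th:main}.

\section*{Concluding remarks}
For pseudomonotone equilibrium problems coupled with nonexpansive mappings given by their values, we have shown that:
\begin{itemize}
\item a parallel hybrid extragradient method converges strongly to the nearest common solution in every uniformly convex
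space with Opial's condition;
\item no other uniformly convex space admits a hybrid method that always converges;
\item $L^p[0,1]$, $p\ne2$, admits no such method of any kind.
\end{itemize}
The list in Algorithm~\ref{alg} may become long, and we make no claim about its practical efficiency. We have also not
determined which spaces without Opial's condition, apart from those excluded by Theorem~\ref{th:Lp}, admit a convergent
method that violates \eqref{eq:outer}.

\end{document}
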